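# HOW FAR CAN A LOCAL OPTIMUM OF ORTHOGONAL PROCRUSTES ROTATION FALL SHORT?

Claude

*Autonomous unpublished manuscript*

Procedures that rotate $m$ matrices with $k$ columns toward a best least-squares fit may stop at a local optimum. The shortfall is bounded here without any assumption on the data. Ten Berge's strong necessary condition limits the loss to $m$ times its minimum, and for even $m$ a local minimum can have $m-1$ times the minimum loss. If one column of zeros is appended to each matrix, however, every local minimum has at most four times the minimum loss of the original problem, whatever the number, order and conditioning of the matrices. Without the extra column, every local optimum retains a fraction $(k-1)/(2k)$ of the largest sum of squares of the summed matrices, and this fraction is sharp. With the extra column, a damped version of Ten Berge's procedure ends within the factor four for almost every damping constant and start. The factor is at most ten when Gower's scaling constants are also fitted and none of them vanishes.

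Key words: generalized Procrustes analysis, local minima, least-squares rotation.

## The Problem of Local Optima

Let $A_1,\dots,A_m$ ($m\ge2$) be real matrices of order $n\times k$ ($n\ge k$), and let $T_i$ be of order $k\times p$, with $T_iT_i'=I$. Write $\|X\|^2=\operatorname{tr}X'X$. The *loss* and the *agreement* are

$$f=\sum_{i<j}\|A_iT_i-A_jT_j\|^2,\qquad h=\Big\|\sum_i A_iT_i\Big\|^2. \tag{1}$$

Their sum is $m\sum\|A_i\|^2$, so minimizing $f$ and maximizing $h$ are the same task. The case $p=k$ is the orthogonal Procrustes problem. Taking $p>k$ amounts to appending $p-k$ columns of zeros to each matrix before rotating. Throughout, $f_{\min}$ and $h_{\max}$ denote the optima of the original problem, $p=k$.

For $m=2$ there is an explicit solution [Green, 1952; Schönemann, 1966]. For $m>2$ one iterates [Kristof & Wingersky, 1971; Gower, 1975; Ten Berge, 1977]. Ten Berge showed that the conditions these procedures enforce are not sufficient for an optimum. He supplied two upper bounds against which a computed solution can be checked, and reported that the gap had been small in practice. This leaves the question of how poor a local optimum can be.

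Later work has given certificates of global optimality [Won, Zhou & Lange, 2021]. It has also shown that all local optima are global when $p$ is large enough and the noise, or a related condition number, is small enough [Ling, Notes 1 and 2; McRae & Boumal, 2024]. For arbitrary data, Theorem 7 of Mei, Misiakiewicz, Montanari and Oliveira [2017] implies $h\ge[1-(k+1)/(2p-k-1)]h_{\max}$ at a local maximum with $p\ge k+2$. It gives nothing for $p=k$ or $p=k+1$. For $k=1$ the sharp fraction $1-1/p$ was found recently [Note 3]. Such bounds on $h$ say little about $f$ when the matrices fit well, because $f$ is then a small difference of large numbers.

Specially constructed solutions do have guarantees. Rotating every matrix to the best of the $A_j$ gives $f\le2f_{\min}$, and rounding a semidefinite relaxation gives a constant fraction of $h_{\max}$ [Bandeira, Kennedy & Singer, 2016]. Our concern is with *all* local optima. The main results, valid for all data, are the following.

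1. If $p=k$, the strong necessary condition implies $f\le mf_{\min}$. For even $m$, local minima with $f\ge(m-1)f_{\min}$ exist.
2. If $p>k$, every local minimum has $f\le4f_{\min}$.
3. If $p\ge k$, every local maximum has $h\ge[1-(k+1)/(2p)]h_{\max}$, and this constant is sharp.

One zero column is therefore both necessary and sufficient for a bound on $f/f_{\min}$ by an absolute constant. I know of no earlier bound of this kind.

## A Second-Order Necessary Condition

Let E denote the average over $i=1,\dots,m$; the index is omitted under this sign. Put

$$B_i=A_iT_i,\qquad M=\mathrm E\,B,\qquad \Lambda_i=B_i'M,\qquad v=f/m^2=\mathrm E\|B\|^2-\|M\|^2 .$$

Note that $\mathrm E\,\Lambda=M'M$. In the terminology of Ten Berge [1977], the *weak* necessary condition requires every $\Lambda_i$ to be symmetric and positive semidefinite (SPSD). The *strong* necessary condition requires the same of $m\Lambda_i-B_i'B_i$. It holds at every fixed point of his procedure.

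Replace $T_i$ by $T_i\exp(t\Omega_i)$, with $\Omega_i$ skew-symmetric. Then $\|M\|^2$ changes by

$$2t\,\mathrm E\operatorname{tr}\Lambda'\Omega+t^2\big(\|\mathrm E\,B\Omega\|^2+\mathrm E\operatorname{tr}\Lambda'\Omega^2\big)+O(t^3).$$

At a local optimum, therefore, every $\Lambda_i$ is symmetric and

$$\|\mathrm E\,B\Omega\|^2\le \mathrm E\operatorname{tr}\Lambda\Omega\Omega'\quad\text{for all skew-symmetric }\Omega_1,\dots,\Omega_m. \tag{2}$$

A solution will be called *stable* if it satisfies (2) and the weak necessary condition.

When $p>k$, symmetry of the $\Lambda_i$ and (2) already imply stability. To see this, take a unit vector $y$ with $T_iy=0$, so that $\Lambda_iy=0$. For $x$ orthogonal to $y$, let $\Omega_i=xy'-yx'$ and let the other $\Omega_j$ vanish. Then (2) gives $x'\Lambda_ix\ge0$. Thus *for $p>k$ every local minimum is stable.*

## Comparing Two Solutions

Let $X_1,\dots,X_m$ be $p\times q$ matrices with orthonormal columns, and put

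$$G=\mathrm E\,BX,\qquad v^*=\mathrm E\|B\|^2-\|G\|^2 .$$

The *standard choice* is $q=k$ and $X_i=T_i'Z_i$, where the $Z_i$ solve the original problem. It gives $m^2v^*=f_{\min}$.

We may postmultiply all $X_i$ by one orthonormal matrix. By the Eckart–Young decomposition of $\mathrm E\,X$, we can thus arrange that the columns $x_a$ of $X$ satisfy $\mathrm E\,x_a=s_ae_a$. Here $e_1,\dots,e_p$ is an orthonormal basis and $0\le s_a\le1$. Put $c_a=(1-s_a^2)^{1/2}$ and write $x_a=s_ae_a+c_ar_a$, with $r_a=0$ if $c_a=0$. For $a=1,\dots,q$ define

$$u_a=Me_a,\qquad y_a=\mathrm E\,Br_a,\qquad w_a=\mathrm E\,Bx_a=s_au_a+c_ay_a,$$

$$\mu_a=\|u_a\|^2,\qquad \nu_a=\|y_a\|^2,\qquad \varphi_a=\|c_au_a-s_ay_a\|^2,$$

$$z_a=\min_t\|w_a-tu_a\|^2,\qquad \delta_a=\|w_a\|^2-\mathrm E\,x_a'\Lambda x_a .$$

Finally, let $\mu_0=\sum_{a>q}\|Me_a\|^2$.

*Lemma 1.* Under the weak necessary condition,

$$\sum\nu_a\le v,\qquad \sum\varphi_a\le v^*-\mu_0, \tag{3}$$

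$$v-v^*\le\sum\delta_a,\qquad \delta_a\le z_a\le c_a^2\nu_a, \tag{4}$$

$$\mu_az_a\le\varphi_a\nu_a. \tag{5}$$

*Proof.* Regard $p$-vectors as functions of $i$, with inner product $\mathrm E\,x'y$. The constants $e_1,\dots,e_p$ and the nonzero $r_a$ form an orthonormal system. Bessel's inequality, applied to each row of $B$, gives $\|M\|^2+\sum\nu_a\le\mathrm E\|B\|^2$. This is the first part of (3). The second follows by summing $\varphi_a=\mu_a+\nu_a-\|w_a\|^2$.

Next, $v-v^*=\|G\|^2-\|M\|^2$, and

$$\sum\mathrm E\,x_a'\Lambda x_a\le\mathrm E\operatorname{tr}\Lambda=\|M\|^2 .$$

This gives the first part of (4). For every real $t$,

$$0\le\mathrm E\,(x_a-te_a)'\Lambda(x_a-te_a)=\|w_a-tu_a\|^2-\delta_a. \tag{6}$$

Hence $\delta_a\le z_a$. Taking $t=s_a$ in the definition of $z_a$ gives $z_a\le c_a^2\nu_a$.

The pairs $(u_a,w_a)$ and $(c_au_a-s_ay_a,\,y_a)$ both arise from $(u_a,y_a)$ by a transformation with determinant $c_a$. They therefore have the same Gram determinant. This equals $\mu_az_a$ for the first pair and is at most $\varphi_a\nu_a$ for the second, which proves (5). □

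## What the Strong Necessary Condition Guarantees

*Theorem 1.* Let $p=k$. Under the strong necessary condition, $f\le mf_{\min}$. Under the weak necessary condition, if $\sum A_iT_i$ has smallest singular value $\tau>0$, then

$$f-f_{\min}\le f\,f_{\min}/\tau^2 .$$

*Proof.* Make the standard choice. By (6) with $t=s_a$ and the strong condition,

$$c_a^2\nu_a-\delta_a=c_a^2\,\mathrm E\,r_a'\Lambda r_a\ge c_a^2\,\mathrm E\|Br_a\|^2/m\ge c_a^2\nu_a/m .$$

Thus $v-v^*\le(1-1/m)v$, which is the first claim. For the second, $\mu_a\ge\tau^2/m^2$, so (3)–(5) give

$$v-v^*\le\sum\varphi_a\nu_a/\mu_a\le m^2vv^*/\tau^2.\qquad\square$$

The second claim bounds the shortfall of a computed solution by $f^2/(f+\tau^2)$, which is of second order in the loss. The first claim can hardly be improved, as Table 1 shows.

**TABLE 1.** Artificial data with a poor local minimum ($m$ even, $\beta^2=m-1$)

| $A_i$, $i$ odd | $A_i$, $i$ even |
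|:-:|:-:|
| $\begin{bmatrix}\beta I_{k-1}&0\\0&1\\0&\beta\end{bmatrix}$ | $\begin{bmatrix}\beta I_{k-1}&0\\0&1\\0&-\beta\end{bmatrix}$ |

Take all $T_i=I$ and write $D=\operatorname{diag}(\beta,\dots,\beta,1)$. Then $\Lambda_i=D^2$, and the strong condition holds. Let $\Gamma_i=\Omega_i-\mathrm E\,\Omega$, and let $\gamma_i$ be the last row of $\Gamma_i$. The right side of (2) exceeds the left by at least

$$\mathrm E\big(\|D\Gamma\|^2-\beta^2\|\gamma\|^2\big).$$

By skew-symmetry, the last column of $D\Gamma_i$ alone contributes $\beta^2\|\gamma_i\|^2$. The excess is therefore positive unless all $\Omega_i$ are equal. We have a local minimum, strict up to a common rotation, with $v=m-1$. Reflecting the last column of the even-numbered matrices gives $v=1$. Hence $f\ge(m-1)f_{\min}$.

## Rotation with One Zero Column

Testing a local maximum against averaged perturbations is an established device [Haagerup, 1985; Mei et al., 2017; McRae & Boumal, 2024]. Averaging over all directions would bring in all of $\|M\|^2$, which may be far larger than the loss. We confine the average to a subspace, which will be chosen according to where the two solutions disagree.

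*Lemma 2.* Let the solution be stable, and let $\Pi$ be an orthogonal projector of order $p$ and rank $\ell\ge2$. For any $p$-vectors $x$ depending on $i$,

$$\|\mathrm E\,Bx\|^2-\mathrm E\,x'\Lambda x\le\frac{\ell}{(\ell-1)^2}\,\mathrm E\big(\|x\|^2\operatorname{tr}\Pi\Lambda\big). \tag{7}$$

*Proof.* Let $b_1,\dots,b_\ell$ be an orthonormal basis of the range of $\Pi$. Put

$$\tilde x=x+\Pi x/(\ell-1),\qquad \Omega_j=\tilde xb_j'-b_j\tilde x'.$$

Then $\ell\tilde x-\Pi\tilde x=\ell x$, and multiplying out gives

$$\sum_j\Omega_jb_j=\ell x,\qquad \sum_j\Omega_j\Omega_j'=\ell xx'+\|\tilde x\|^2\Pi-\Pi\tilde x\tilde x'\Pi/\ell .$$

By the Cauchy–Schwarz inequality and (2),

$$\ell^2\|\mathrm E\,Bx\|^2\le\ell\sum_j\|\mathrm E\,B\Omega_j\|^2\le\ell\,\mathrm E\big(\ell\,x'\Lambda x+\|\tilde x\|^2\operatorname{tr}\Pi\Lambda\big).$$

The last step also uses that $\Lambda_i$ is SPSD. Since $\|\tilde x\|\le\ell\|x\|/(\ell-1)$, (7) follows. □

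*Lemma 3.* Assume (3)–(5). Suppose that, for some $\kappa>0$ and $\varepsilon\ge0$, every nonempty subset $J$ of $\{1,\dots,q\}$ satisfies

$$\sum_{a\in J}\delta_a\le\kappa\Big(\mu_0+\sum_{a\in J}\mu_a\Big)+\varepsilon. \tag{8}$$

Then $v\le(2+\kappa)v^*+\varepsilon$.

*Proof.* Let $t_a=\min(z_a,\kappa\mu_a)$. Apply (8) to the set where $z_a>\kappa\mu_a$, and use $\delta_a\le z_a$ elsewhere. Together with (4), this yields two bounds:

$$v-v^*\le\sum t_a+\kappa\mu_0+\varepsilon,\qquad v-v^*\le\sum z_a. \tag{9}$$

Because $t_a\le z_a\le\nu_a$, we have $(\nu_a-z_a)(\nu_a-t_a)\ge0$. With (5),

$$(z_a+t_a)\nu_a\le\nu_a^2+t_az_a\le\nu_a^2+\kappa\varphi_a\nu_a .$$

Hence $z_a+t_a\le\nu_a+\kappa\varphi_a$; this is trivial if $\nu_a=0$. Adding the two bounds in (9) and using (3) gives

$$2(v-v^*)\le v+\kappa(v^*-\mu_0)+\kappa\mu_0+\varepsilon.\qquad\square$$

*Theorem 2.* Let the solution be stable. Let $\tau_*$ be the smallest singular value of $\sum A_iZ_i$, where the $Z_i$ solve the original problem.

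(a) If $p\ge k+1$, then $f\le4f_{\min}$. If also $\tau_*>0$, then $f-f_{\min}\le36f_{\min}^2/\tau_*^2$.

(b) If $p\ge k+2$, then $f\le3f_{\min}$.

(c) If $p=k\ge2$, then $f\le4(f_{\min}+\tau_*^2)$.

*Proof.* Consider any $X_i$ with $q<p$, and a set $J$ of $r\ge1$ indices. Let $\Pi$ project on the span of $e_p$ and the $e_a$ with $a\in J$. Its rank is $r+1$. Apply (7) to each $x_a$ with $a\in J$. Since $\mathrm E\operatorname{tr}\Pi\Lambda=\|M\Pi\|^2$,

$$\sum_{a\in J}\delta_a\le\frac{r+1}{r}\|M\Pi\|^2\le2\Big(\mu_0+\sum_{a\in J}\mu_a\Big).$$

Lemma 3 gives $v\le4v^*$. The standard choice now proves the first part of (a).

For the second part, note that $c_aw_a=y_a+s_a(c_au_a-s_ay_a)$. Therefore

$$c_a\tau_*/m\le c_a\|w_a\|\le\sqrt v+\sqrt{v^*}\le3\sqrt{v^*}.$$

By (3) and (4), $v-v^*\le v\max c_a^2\le36m^2v^{*2}/\tau_*^2$.

For (b), add $e_{p-1}$ to the range of $\Pi$. The factor $(r+1)/r$ becomes $r(r+2)/(r+1)^2<1$, so we may take $\kappa=1$.

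For (c), take $X_i=T_i'Z_iQ$, where $Q$ holds the first $k-1$ right singular vectors of $\sum A_iZ_i$. Then $q=p-1$ and $m^2v^*=f_{\min}+\tau_*^2$. □

Part (c) says that, apart from a constant factor, a stable solution of the original problem can forfeit only the weakest dimension of the best fit. This is what happens in Table 1.

A stable solution with $p>k$ is easily brought back to $k$ columns. Let $Q$ hold the first $k$ right singular vectors of $M$, and rotate each $A_i$ once to the target $MQ$. Since $T_iQ$ is a contraction, the optimal rotation has an inner product with the target at least as large as that of $A_iT_iQ$. The new average $\tilde M$ thus satisfies $\operatorname{tr}\tilde M'MQ\ge\|MQ\|^2$. By (3),

$$\|\tilde M\|^2\ge\|MQ\|^2\ge\|M\|^2-\mu_0\ge\|M\|^2-v^* .$$

The result is a solution of the original problem with $f\le5f_{\min}$.

## A Sharp Bound on the Agreement

For $k=1$, the next theorem is contained in Note 3. Ling [Note 2, Theorem 2.9] obtained the related threshold $2p/(k+1)$ for solutions orthogonal to a certified global optimum. The example in the proof adapts his twisted states.

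*Theorem 3.* Let $p\ge k$ and $\rho=1-(k+1)/(2p)$. If every $\Lambda_i$ is symmetric and (2) holds, then $h\ge\rho h_{\max}$. For no $k$ and $p$ can $\rho$ be replaced by a larger constant, even at local maxima that satisfy the strong necessary condition.

*Proof.* Make the standard choice and put $P_i=T_i'T_i$. Then $XX'=P$, $B=BP$ and $\Lambda=P\Lambda P$. For a column $x$ of $X$ and $j=1,\dots,p$, let

$$b_j=(I-P/2)e_j,\qquad \Omega_j=xb_j'-b_jx'.$$

Direct computation gives

$$\sum_jP\Omega_je_j=\rho p\,x,\qquad \sum_jP\Omega_j\Omega_j'P=\Big(p-\frac{3k}4-\frac12\Big)xx'+\frac14\|x\|^2P .$$

Summed over the columns of $X$, the second expression equals $\rho pP$. The Cauchy–Schwarz inequality and (2) now give

$$(\rho p)^2\|G\|^2\le p\cdot\rho p\,\mathrm E\operatorname{tr}\Lambda=\rho p^2\|M\|^2,$$

which is the bound.

For sharpness, take two $k\times p$ matrices with orthonormal rows, whose first rows are $(1,0,\dots,0)$ and $(1,1,0,\dots,0)/\sqrt2$. Omit the second if $p=1$. Postmultiply each by all signed permutation matrices, and let $T_1,\dots,T_m$ be the resulting list. The list is invariant under $T\to-T$, and its entries satisfy $\mathrm E\,T_{aj}T_{bl}=1/p$ if $(a,j)=(b,l)$ and $0$ otherwise. Define

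$$A_i=\begin{bmatrix}T_i'\\ \beta I_k\end{bmatrix},\qquad \beta^2\rho<k/p .$$

Then $\|M\|^2=k^2/p$ and $\Lambda_i=(k/p)P_i$. The strong condition holds once the list is repeated often enough.

Condition (2) now says that the map $\dot T\mapsto\mathrm E\,A\dot T$, defined on tangent vectors $\dot T_i=T_i\Omega_i$ with squared norm $\mathrm E\|\dot T\|^2$, has squared operator norm at most $k/p$. Its adjoint sends a matrix with blocks $H_1,H_2$ to $\pi(TH_1+\beta H_2)$. Here $\pi(H)=H-\frac12(HT'+TH')T$ is the projection on the tangent space.

The cross term in the squared norm of this image is odd in $T$ and averages to zero. The second moments above give

$$\mathrm E\|\pi(H_2)\|^2=\rho\|H_2\|^2,\qquad \mathrm E\|\pi(TH_1)\|^2\le(k/p)\|H_1\|^2 .$$

Equality in the last relation requires every $T_iH_1T_i'$ to be skew-symmetric. By the choice of first rows, $H_1$ itself is then skew-symmetric. So (2) holds, with equality only when $\dot T_i=T_iH_1$ is a common rotation. Hence we have a local maximum.

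Leaving the $A_i$ unrotated gives an average with sum of squares $k\beta^2$. Therefore $h/h_{\max}\le k/(p\beta^2)$, which comes arbitrarily close to $\rho$. □

In this example $v=k(1-k/p+\beta^2)$, while the unrotated matrices have $v=k$. For $p=k+1$ the ratio approaches $2-1/(k+1)$. The best absolute constant in Theorem 2(a) thus lies between 2 and 4. I have not determined it.

## Rotation Procedures

It remains to be seen whether iteration leads to a stable solution. Fix $\alpha\ge0$ and repeat the following sweep.

*Step $i$* ($i=1,\dots,m$). Compute $W_i=A_i'\sum_{j\ne i}A_jT_j$ and an Eckart–Young decomposition $W_i+\alpha T_i=U\Delta V'$. Replace $T_i$ by the polar factor $UV'$.

This step maximizes $g-\frac\alpha2\|T_i^{\rm new}-T_i\|^2$, where $g=\sum_{i<j}\operatorname{tr}T_i'A_i'A_jT_j$ differs from $h/2$ by a constant. The case $\alpha=0$ is Ten Berge's procedure. Won et al. [2021] showed that its iterates can oscillate, and introduced the damping term. The proof below follows the general plan of Lee et al. [2019] for avoiding saddle points, but it does not need the sweep to be smooth at the limit.

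*Lemma 4.* Let $p>k$, let $W$ be $k\times p$, and let $C$ be a nonsingular $k\times k$ matrix. For almost every pair $(T,t)$ with $TT'=I$ and $t>0$, the map sending $T$ to the polar factor of $W+tCT$ is a local diffeomorphism at $T$.

*Proof.* Suppose that $W+tCT$ is rank deficient for some $t>0$. Then there is a unit vector $x$ for which $x'T$ is the normalization of $-x'C^{-1}W$. For given $x$ this imposes $p-1$ conditions on $T$, while $x$ has only $k-1<p-1$ degrees of freedom. Such $T$ form a null set.

For any other $T$, the Jacobian determinant of the polar factor of $\theta W+CT$ is analytic in $\theta=1/t$ on $[0,\infty)$. At $\theta=0$ the map is multiplication by the polar factor of $C$, so the determinant is nonzero there. Its zeros are therefore isolated. □

*Theorem 4.* Let $p>k$, and let the start be drawn from a distribution with a density.

(a) For any data and almost every $\alpha>0$, the iterates converge with probability one to a stable solution. Its loss is at most $4f_{\min}$.

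(b) For $\alpha=0$ and almost all data, the following holds with probability one. If the iterates converge to a point at which every $W_i$ has rank $k$, then that point is stable.

*Proof.* For $\alpha>0$, a sweep from $T$ to $T^+$ raises $g$ by at least $\frac\alpha2\|T^+-T\|^2$. Both $T_i^+$ and the matrix $W_i+\alpha T_i$ used in Step $i$ are normal to the constraint manifold at $T_i^+$. Hence the projected gradient at $T^+$ is bounded by a constant times $\|T^+-T\|$. For a polynomial on a compact algebraic manifold, these two properties imply convergence to a stationary point [Attouch, Bolte & Svaiter, 2013, Theorem 2.9].

Next we show that the iterates keep a density. In case (a), Lemma 4 with $C=I$ and Fubini's theorem show that, for almost every $\alpha$, each step is almost everywhere a local diffeomorphism. Such maps preserve the existence of a density.

In case (b), read the indices modulo $m$. Step $i$ maps $(T_j)_{j\ne i}$ to $(T_j)_{j\ne i+1}$ by exchanging $T_{i+1}$ for the polar factor of $W+A_i'A_{i+1}T_{i+1}$, where $W$ involves neither $A_{i+1}$ nor $T_{i+1}$. For almost all data $A_i'A_{i+1}$ is nonsingular. Lemma 4, with $t$ rescaling $A_{i+1}$, then shows that for almost all data $(T_2,\dots,T_m)$ has a density after each sweep.

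Now let $T^*$ be a possible limit that is not stable, with all $W_i$ of rank $k$ in case (b). Choose coordinates for each $T_i$ that are centered and isometric at $T_i^*$. Write the Hessian of $-g$ at $T^*$ as $H=L+D+L'$, with $D$ block diagonal and $L$ strictly block lower triangular. Since $T^*$ is not stable, $H$ has a negative eigenvalue.

Each $T_i^*$ solves its own step, so $D+\alpha I$ is SPSD. In case (b), $D$ is positive definite, because its blocks are the forms $\operatorname{tr}(W_iT_i^{*\prime}\dot T_i\dot T_i')$. In both cases, then, $D+2\alpha I$ is positive definite. Put $K=L+D+\alpha I$.

Take a small $\gamma>0$, and consider two trajectories that stay in a product neighborhood of $T^*$. Let their difference be $\eta$ before a sweep and $\eta+\zeta$ after it. Linearizing the stationarity equations of the $m$ steps gives, if the neighborhood is small enough,

$$\|H\eta+K\zeta\|\le\gamma^2(\|\eta\|+\|\zeta\|). \tag{10}$$

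Let $F(\eta)=\eta'H\eta+\gamma^2\|\eta\|^2$, and suppose $F(\eta)<0$. Then $\|H\eta\|^2\ge\lambda\gamma^2\|\eta\|^2$, where $\lambda$ is the least modulus of a negative eigenvalue of $H$. By (10), $\gamma\|\eta\|=O(\|\zeta\|)$, with a constant independent of $\gamma$. Moreover,

$$F(\eta+\zeta)-F(\eta)=-\zeta'(D+2\alpha I)\zeta+2\zeta'(H\eta+K\zeta)+\gamma^2(2\eta'\zeta+\|\zeta\|^2).$$

The last two terms are $O(\gamma)\|\zeta\|^2$. For small $\gamma$, each sweep therefore lowers $F$ by at least a fixed multiple of $\|\eta\|^2$, and hence of $|F(\eta)|$. So $F$ tends to $-\infty$, which is impossible in a bounded neighborhood.

It follows that $F\ge0$ on all differences of points whose trajectories stay in the neighborhood. The closure of this set of points thus meets each line parallel to a negative eigenvector at most once, and it is a null set. In case (b), membership of the set does not depend on $T_1$ within the neighborhood, so the corresponding set of $(T_2,\dots,T_m)$ is null too.

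Countably many such neighborhoods cover all the points $T^*$ considered. The probability that an iterate falls in one of their null sets is zero. □

Theorem 4 does not bound the number of sweeps, and it does not assert that the undamped procedure converges.

## Gower's Scaling Constants

Gower [1975] also fits a scaling constant to each matrix. As in Ten Berge [1977], normalize the nonzero matrices $A_i$ to $\|A_i\|=1$. Replace $A_iT_i$ in (1) by $B_i=d_iA_iT_i$, subject to $\mathrm E\,d^2=1$. Let $f_{\min}$ now be the minimum over scalings and $k\times k$ rotations.

*Theorem 5.* Let $p>k$. Every local minimum in the scalings and rotations jointly, at which no $d_i$ is zero, has $f\le10f_{\min}$.

*Proof.* Let $d_i^*$ and $Z_i$ be optimal. By absorbing signs in the rotations, we may assume $d_i>0$ and $d_i^*\ge0$. The solution is stable for the data $d_iA_i$. Stationarity in the $d_i$ gives

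$$\operatorname{tr}\Lambda_i=d_i^2\|M\|^2. \tag{11}$$

Put $X_i=(d_i^*/d_i)T_i'Z_i$, so that $G=\mathrm E\,d^*AZ$ and $m^2v^*=f_{\min}$. Repeat the construction before Lemma 1 with the inner product $\mathrm E\,d^2x'y$, decomposing $\mathrm E\,d^2X$. The $x_a$ and the $e_a$ are again two orthonormal systems. Bessel's inequality is now applied to the rows of $B/d^2$, whose squared norms add up to $1=\mathrm E\|B\|^2$. By (11),

$$\sum\mathrm E\,x_a'\Lambda x_a\le\mathrm E\,(d^*/d)^2\operatorname{tr}\Lambda=\|M\|^2 .$$

The rest of the proof of Lemma 1 is unchanged, so (3)–(5) hold.

Let $N(\cdot)$ denote the sum of singular values. By (11), $N(Z_i'A_i'M)=d_i\|M\|^2$. Hence

$$\big|\,d_i\|M\|^2-d_i^*N(G'M)\,\big|\le\|A_iZ_i-d_i^*G\|\,\|M\| .$$

Square this and average, noting that $\mathrm E\|AZ-d^*G\|^2=v^*$. With $\theta=\mathrm E\,dd^*$, the averaged left side is at least $(1-\theta^2)\|M\|^4$. Therefore $(1-\theta^2)\|M\|^2\le v^*$.

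Write $d^*=\theta d+d^\circ$, where $\mathrm E\,(d^\circ)^2=1-\theta^2$. With $J$ and $\Pi$ as in the proof of Theorem 2(a), Lemma 2 and (11) give

$$\sum_{a\in J}\delta_a\le2\,\mathrm E\,(d^*/d)^2\operatorname{tr}\Pi\Lambda\le4\|M\Pi\|^2+4\,\mathrm E\,(d^\circ/d)^2\operatorname{tr}\Lambda\le4\|M\Pi\|^2+4v^* .$$

Lemma 3 with $\kappa=4$ and $\varepsilon=4v^*$ yields $v\le10v^*$. □

## REFERENCE NOTES

1. Ling, S. *Generalized orthogonal Procrustes problem under arbitrary adversaries* (arXiv:2106.15493), 2021.
2. Ling, S. *Improved global landscape guarantees for low-rank factorization in synchronization* (arXiv:2601.20292), 2026.
3. *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres* (arXiv:2612.34824), 2026.

## REFERENCES

Attouch, H., Bolte, J. & Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 2013, *137*, 91–129.

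Bandeira, A. S., Kennedy, C. & Singer, A. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Mathematical Programming*, 2016, *160*, 433–475.

Gower, J. C. Generalized Procrustes analysis. *Psychometrika*, 1975, *40*, 33–51.

Green, B. F. The orthogonal approximation of an oblique structure in factor analysis. *Psychometrika*, 1952, *17*, 429–440.

Haagerup, U. The Grothendieck inequality for bilinear forms on C\*-algebras. *Advances in Mathematics*, 1985, *56*, 93–116.

Kristof, W. & Wingersky, B. Generalization of the orthogonal Procrustes rotation procedure for more than two matrices. *Proceedings of the 79th Annual Convention of the American Psychological Association*, 1971, 89–90.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. & Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019, *176*, 311–337.

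McRae, A. D. & Boumal, N. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024, *34*, 1427–1454.

Mei, S., Misiakiewicz, T., Montanari, A. & Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *Proceedings of Machine Learning Research*, 2017, *65*, 1476–1515.

Schönemann, P. H. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 1966, *31*, 1–10.

Ten Berge, J. M. F. Orthogonal Procrustes rotation for two or more matrices. *Psychometrika*, 1977, *42*, 267–276.

Won, J.-H., Zhou, H. & Lange, K. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. *SIAM Journal on Matrix Analysis and Applications*, 2021, *42*, 859–882.
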